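# One Third of a Derivative: The Critic Accuracy Needed by Continuous-Time Q-Score Matching under Nondegenerate Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-score matching (QSM) trains a diffusion policy by setting the drift of the action to a multiple of the critic's action gradient. Its theory assumes an exact critic. We determine how far this assumption can be weakened in the continuous-time state-action model for which QSM was derived, assuming smooth bounded coefficients and constant nondegenerate noise. The threshold is the Hölder exponent $1/3$. A critic error that is arbitrarily small in $C^{1/3}$ can make QSM reproduce the Q-function of any smooth bounded score to any accuracy. Every such policy, however poor, is therefore imitated by one with zero actor loss and an almost exact critic. In contrast, errors that are small in $C^\beta$ with $\beta>1/3$ are harmless, and approximate fixed points in this norm are close to the unique exact one. Around a fixed critic, and provided that actions affect values, an error of small height $\varepsilon$ and slope $L\ge\varepsilon^{-1}\log(1/\varepsilon)$ costs $\Theta(\min\{1,\varepsilon^2L\})$ in the worst case. The lower bounds come from an explicit Brownian ratchet hidden in the critic.

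## 1 Introduction

Diffusion models give reinforcement learning an expressive class of continuous policies, but training them from rewards is difficult. Psenka et al. (2024) proposed a simple method. They let the state and action follow a joint stochastic differential equation, and they regress the drift $\Psi$ of the action, called the score, on $\alpha\nabla_aQ$. Their theorems support this update when $Q$ is the true Q-function. In practice $Q$ is replaced by a critic $q$ that was fitted to values and is then differentiated.

There are two natural guesses about how accurate $q$ must be. The actor only sees $\nabla_aq$, which suggests that the error needs one small derivative. However, Section 4.3 of Psenka et al. interprets QSM as matching the Boltzmann weights $e^{\alpha q}$. These barely change under a uniformly small error, which suggests that no derivative is needed.

We show that with smooth bounded coefficients and constant nondegenerate noise, both guesses are wrong. Accuracy in the Hölder norm $C^\beta$ suffices exactly when $\beta>1/3$. The reason is that the state moves while the action diffuses. A ripple in the critic of height $\varepsilon$ and wavelength $\delta$ then acts on the action as a fluctuating potential, and it can produce a net drift of order $\varepsilon^3/\delta$. We show that this drift can be made equal to any prescribed smooth bounded vector field. We also show that the larger effects allowed by scaling, of orders $\varepsilon/\delta$ and $\varepsilon^2/\delta$, cancel for every error.

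Section 2 sets up the model, and Section 3 treats an exact critic. Section 4 states the lower bound, the matching upper bound and the sharp rate, along with a lower bound for some environments without state noise. All proofs are in the appendix.

### 1.1 Related work

#### 1.1.1 Critic error in reinforcement learning

**Q-score matching:** Hua et al. (2025) add a quadratic penalty on the score to the model of Psenka et al. They derive a Hamilton–Jacobi–Bellman (HJB) equation and an improvement theorem for the exact Q-function. We know of no earlier sharp result on critic error in this model.

**Value error:** In discrete time, uniform accuracy controls the loss of a greedy policy (Singh and Yee, 1994). It also controls an exponentially tilted action distribution at a fixed state (see, for example, Dong et al., 2026, Lemma 1). Theorem 4.1 shows that no such guarantee holds for the joint dynamics.

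**Gradient error:** D'Oro and Jaśkowski (2020) train critics to have accurate action gradients. Huang et al. (2026) analyze a Langevin actor using both value and gradient risks, and Cao et al. (2026) study Langevin sampling under $L^p$ score error. Theorem 4.3 gives a vanishing loss even when the gradient error diverges.

#### 1.1.2 Diffusions with rough drift

The closest mathematical work concerns drifts in $C^{\beta-1}$. Such equations are well posed and stable in the Young regime $\beta>1/2$ (Flandoli et al., 2017; Cannizzaro and Chouk, 2018). Delarue and Diel (2016) and Cannizzaro and Chouk reach $\beta>1/3$, but they require an additional object that is quadratic in the drift. Without it, uniqueness can fail beyond the Young regime (Kremp and Perkowski, 2023). Full gradients and divergence-free fields have their own theories (Mathieu, 1994; Gräfner and Perkowski, 2024).

The QSM error is a gradient in only some of the variables. We prove that such drifts are stable for $\beta>1/3$ with no additional data, and that this fails at $\beta=1/3$.

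Transport by a fluctuating potential is the well-known ratchet effect (Astumian and Bier, 1994). Its homogenization has been studied by Latorre et al. (2013) and, for travelling waves, by Blanchet et al. (2009). We do not claim the effect or its leading order as new.

Our proofs borrow perturbed test functions (Evans, 1989), the transformation of Zvonkin (1974), the paracontrolled ansatz (Gubinelli et al., 2015), semigroup commutators (Otto and Weber, 2019) and frequency envelopes (Tao, 2001). The form of the result is modelled on Onsager's conjecture, where a cubic term also separates rigidity from flexibility at exponent $1/3$ (Constantin et al., 1994; Isett, 2018).

## 2 Problem formulation

### 2.1 Notation

1. We write $x=(s,a)\in\mathbb R^m\times\mathbb R^n=\mathbb R^d$, with $m,n\ge1$. The operators $\nabla$ and $\Delta$ act on all variables. The unit vector of the $i$-th action coordinate is $\mathbf e_i$.
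2. The space $C_b^\infty$ consists of smooth functions that are bounded together with each derivative. **All scores and critics are in $C_b^\infty$.**
3. We write $\|g\|$ for the supremum norm. For $0<\beta\le1$,
$$\|g\|_\beta=\|g\|+\sup_{x\ne x'}\frac{|g(x)-g(x')|}{|x-x'|^\beta}.$$

### 2.2 Definitions

We consider the dynamics
$$ds=F(s,a)\,dt+\sqrt2\,dB^s_t,\qquad da=\Psi(s,a)\,dt+\sqrt2\,dB^a_t,\tag{1}$$
with independent Brownian motions and $F\in C_b^\infty$. Any constant invertible state noise reduces to this case by a linear change of state coordinates. The reward $r\in C_b^\infty(\mathbb R^m)$ takes values in $[0,1]$. For a discount $\gamma=e^{-\lambda}\in(0,1)$ and an initial distribution $\nu$, let
$$Q^\Psi(x)=\mathbb E_x\int_0^\infty e^{-\lambda t}r(s_t)\,dt,\qquad J(\Psi)=\int Q^\Psi\,d\nu .$$
Then $0\le Q^\Psi\le1/\lambda$, and $Q^\Psi$ is the unique solution in $C_b^\infty$ of
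$$(\lambda-\mathcal L^\Psi)Q^\Psi=r,\qquad \mathcal L^\Psi=\Delta+F\cdot\nabla_s+\Psi\cdot\nabla_a .$$

Fix a gain $\alpha>0$. Given a critic $q$, the QSM actor loss vanishes at $\Psi=\alpha\nabla_aq$. We denote the true Q-function of this policy by
$$\mathcal Tq=Q^{\alpha\nabla_aq}.$$
An exactly converged critic satisfies $q=\mathcal Tq$. In general, $q-\mathcal Tq$ is the error of the critic on its own policy.

We ask two questions. In which norm does $q\approx q_0$ imply $\mathcal Tq\approx\mathcal Tq_0$? In which norm does $q\approx\mathcal Tq$ imply that $q$ is near an exact fixed point?

### 2.3 Time discretization

Our results concern the continuous-time model, in which the theorems of Psenka et al. are stated. Their implementation holds the state fixed during each denoising pass, whereas our ripples need the state to move while the action crosses a wavelength. We make no claim about that implementation at a fixed control period.

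## 3 Q-score matching with an exact critic

The equation $u=\mathcal Tu$ reads
$$\lambda u-\Delta u-F\cdot\nabla_su-\alpha|\nabla_au|^2=r.\tag{2}$$
This has the form of the HJB equation of Hua et al. (2025). The following benchmark follows from standard arguments, given in Appendix A.5.

**Proposition 3.1.** *Equation (2) has a unique solution $Q_*\in C_b^\infty$. For every score $\Psi$,*
$$Q_*\ge Q^\Psi-\frac{\|\Psi\|^2}{4\alpha\lambda}.$$

Thus exact QSM has one fixed point, whose return tends to $\sup_\Psi J(\Psi)$ as $\alpha\to\infty$.

## 4 Q-score matching with an approximate critic

### 4.1 Exponents up to one third

Our first result holds for every environment of the form (1) and every gain.

**Theorem 4.1 (Flexibility).** *Let $q_0$ be any critic, $\Psi$ any score, and $\kappa>0$. There is a critic $q$ such that*
$$\|q-q_0\|_{1/3}\le\kappa\qquad\text{and}\qquad\|\mathcal Tq-Q^\Psi\|_{1/3}\le\kappa .$$
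*In particular, taking $q_0=Q^\Psi$ gives a critic with $\|q-\mathcal Tq\|_{1/3}\le2\kappa$ whose policy has return within $\kappa$ of $J(\Psi)$.*

The proof is in Appendix A.2. The same conclusion follows for all smaller exponents and for the supremum norm.

The second statement means that any policy can be imitated by one that appears to have converged. Its actor loss is zero. Since $\mathcal Tq$ satisfies the Bellman equation exactly, the expected temporal difference error of $q$ is at most $4\kappa$, at every state-action pair and over every time interval.

### 4.2 Exponents above one third

For a function $g$, let $\omega_g(h)=\sup_{|x-x'|\le h}|g(x)-g(x')|$ and define
$$D(g)=\int_0^1\left(\frac{\omega_g(h)}{h}+\frac{\omega_g(h)^3}{h^2}\right)dh .$$

**Theorem 4.2 (Rigidity).** *Fix an environment of the form (1) and a gain $\alpha$.*

*(a) For every critic $q_0$ there is a constant $C$ such that all critics $q$ satisfy*
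$$\|\mathcal Tq-\mathcal Tq_0\|\le C\,D(q-q_0).$$

*(b) There is a constant $C$ such that all critics $q$ satisfy*
$$\|\mathcal Tq-Q_*\|\le C\,D(q-\mathcal Tq).$$

*For $1/3<\beta\le1$, both bounds hold with $\|\cdot\|_\beta$ in place of $D$, and $C$ then also depends on $\beta$.*

The proof is in Appendix A.3. The constants do not depend on any derivative of $q$. Together, Theorems 4.1 and 4.2 settle both questions of Section 2.2 for every Hölder exponent, including the endpoint.

The cubic term in $D$ also gives the correct rate. Define
$$\operatorname{Loss}(\varepsilon,L)=\sup\big\{J(\alpha\nabla_aq_0)-J(\alpha\nabla_aq):\ \|q-q_0\|\le\varepsilon,\ \|\nabla(q-q_0)\|\le L\big\}.$$

**Theorem 4.3 (Sharp rate).** *Fix an environment of the form (1), an initial distribution, a gain, and a critic $q_0$ with $\nabla_a\mathcal Tq_0\not\equiv0$. There are $c,C,\varepsilon_0>0$ such that for $0<\varepsilon\le\varepsilon_0$ and $L\ge\varepsilon^{-1}\log(1/\varepsilon)$,*
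$$c\min\{1,\varepsilon^2L\}\le\operatorname{Loss}(\varepsilon,L)\le C\min\{1,\varepsilon^2L\}.$$
*For smaller $L$, the loss is at most $C\varepsilon\log(1/\varepsilon)$.*

The hypothesis on $q_0$ only excludes environments in which all scores have the same Q-function. As $\varepsilon\to0$, the worst-case loss vanishes exactly when $L=o(\varepsilon^{-2})$.

The upper bound also provides a remedy. Let $P_t=e^{t\Delta}$ denote Gaussian smoothing in both state and action.

**Corollary 4.4.** *In the setting of Theorem 4.2(a), if $\|q-q_0\|\le\varepsilon\le1/2$, then $\|\mathcal T(P_\varepsilon q)-\mathcal Tq_0\|\le C\varepsilon\log(1/\varepsilon)$.*

Both statements are proved in Appendix A.4.

### 4.3 Environments without state noise

Uniform accuracy can also fail when the state has no noise.

**Proposition 4.5.** *Remove the state noise from (1), and suppose that $\inf F_1>0$, as holds when $s_1$ is a clock. For every critic $q_0$, score $\Psi$ and $\kappa>0$, there is a critic $q$ with $\|q-q_0\|_{1/4}\le\kappa$ and $\|\mathcal Tq-Q^\Psi\|\le\kappa$.*

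The proof is in Appendix A.6. We do not prove that $1/4$ is sharp.

### 4.4 A scalar example

The loss in Theorem 4.1 can be almost the entire range of returns. In (1), take $m=n=1$, start at the origin, and let
$$F(s,a)=\Lambda\tanh a,\qquad r(s)=\tfrac12(1+\tanh s).$$
Under the constant scores $\pm\Lambda$, we have $s_t\to\pm\infty$ almost surely as $\Lambda\to\infty$, for each $t>0$. The normalized returns $\lambda J$ therefore tend to $1$ and $0$.

Choose $\Lambda$ large and then $\alpha$ large. By Proposition 3.1, the exact fixed point has normalized return above $0.99$. By Theorem 4.1, in the same environment and at the same gain, there are critics with arbitrarily small $\|q-\mathcal Tq\|_{1/3}$ whose normalized return is below $0.01$.

## 5 Conclusion

With smooth bounded coefficients and constant nondegenerate noise, the exact critic in continuous-time QSM can be replaced by one that is accurate in $C^\beta$ precisely when $\beta>1/3$. Small value error alone does not constrain the policy's return, while small gradient error is far more than is needed. Our examples are worst cases, and we do not claim that training typically produces them. The sharp thresholds for degenerate noise, state-dependent noise and a positive control period remain open.

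## A Proofs

**Guide to the proofs.** The lower bounds rest on Lemma A.1 and the upper bounds on Lemma A.2. The two lemmas are independent. We use three standard facts, in which $X\in C_b^\infty$ is a vector field on $\mathbb R^d$ and $\lambda>0$ is arbitrary.

- **Schauder theory.** For each integer $k\ge0$, the operator $\lambda-\Delta-X\cdot\nabla$ is an isomorphism from $C^{k+2,1/2}(\mathbb R^d)$ to $C^{k,1/2}(\mathbb R^d)$. Its inverse is bounded in terms of $d,k,\lambda$ and bounds on $X$ and its derivatives (Krylov, 1996, Chapter 4).
- **Maximum principle.** If $v\in C_b^\infty$ and $(\lambda-\Delta-X\cdot\nabla)v\le c$, then $v\le c/\lambda$. This follows from Itô's formula, and the bound does not depend on $X$.
- **Heat kernel bounds.** The kernel $\Gamma_t$ of $P_t$ satisfies
$$\int|\nabla^k\Gamma_t(y)|\,(1+|y|/\sqrt t)\,dy\le C_{k,d}\,t^{-k/2}.\tag{3}$$

### A.1 A single ratchet

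**Lemma A.1.** *Fix a score $\Psi$, a scalar function $b\in C_b^\infty$ and an index $i\le n$. Let $\varepsilon,\delta\in(0,1]$ satisfy $\mu:=\varepsilon^3/(16\delta)\le1$, and set*
$$V(x)=\varepsilon\left(\cos\frac{s_1}{\delta}\cos\frac{a_i}{\delta}+b(x)\sin\frac{2a_i}{\delta}\right).$$
*Then $\rho=Q^{\Psi+\nabla_aV}-Q^{\Psi+\mu b\mathbf e_i}$ satisfies $\|\rho\|\le C\varepsilon$ and $\|\rho\|_{1/3}\le C\varepsilon^{1/3}$, where $C$ is independent of $\varepsilon$ and $\delta$.*

We will also use the immediate bounds
$$\|V\|\le C_0\varepsilon,\qquad\|\nabla V\|\le C_0\varepsilon/\delta,\tag{4}$$
where $C_0$ depends only on $\|b\|$ and $\|\nabla b\|$.

*Proof.* **The cell problems.** Let $\phi(x,y,z)=\cos y\cos z+b(x)\sin2z$ and $\Delta'=\partial_y^2+\partial_z^2$. We treat $x$ as a parameter and take means over $(y,z)\in[0,2\pi]^2$. Since
$$\phi_z=-\cos y\sin z+2b\cos2z,$$
the function $\xi_1=-\frac12\cos y\sin z+\frac b2\cos2z$ solves $\Delta'\xi_1+\phi_z=0$. Multiplying out gives
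$$\phi_z\,\partial_z\xi_1=\tfrac18(1+\cos2y)\sin2z-b\cos y\cos3z-b^2\sin4z .$$
Hence $\Delta'\xi_2+\phi_z\partial_z\xi_1=0$ is solved by
$$\xi_2=\tfrac1{32}\sin2z+\tfrac1{64}\cos2y\sin2z-\tfrac b{10}\cos y\cos3z-\tfrac{b^2}{16}\sin4z .$$
The only Fourier mode shared by $\phi_z$ and $\partial_z\xi_2$ is $\cos2z$, with coefficients $2b$ and $1/16$. Their product therefore has mean $b/16$. So there is a trigonometric polynomial $\xi_3$, with coefficients polynomial in $b$, such that
$$\Delta'\xi_3+\phi_z\partial_z\xi_2=b/16 .$$

**The uniform bound.** Let $v=Q^{\Psi+\mu b\mathbf e_i}$. Its derivatives are bounded uniformly in $\mu\in[0,1]$. Define
$$G(x,y,z)=(\varepsilon\xi_1+\varepsilon^2\xi_2+\varepsilon^3\xi_3)\,\partial_{a_i}v(x),\qquad \tilde v(x)=v(x)+\delta\,G(x,s_1/\delta,a_i/\delta).$$
The function $G$ and its first two derivatives are $O(\varepsilon)$. Thus $\tilde v-v$ and $\nabla\tilde v-\nabla v$ are $O(\varepsilon)$, and
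$$\begin{aligned}
\nabla_a\tilde v&=\nabla_av+G_z\mathbf e_i+O(\varepsilon\delta),\\
\Delta\tilde v&=\Delta v+\delta^{-1}\Delta'G+O(\varepsilon),\\
\nabla_aV&=\varepsilon\delta^{-1}\phi_z\mathbf e_i+O(\varepsilon).
\end{aligned}$$
The three cell equations now give
$$\begin{aligned}
\mathcal L^{\Psi+\nabla_aV}\tilde v&=\mathcal L^\Psi v+\delta^{-1}\big[\Delta'G+\varepsilon\phi_z(\partial_{a_i}v+G_z)\big]+O(\varepsilon)\\
&=\mathcal L^\Psi v+\mu b\,\partial_{a_i}v+O(\varepsilon^4/\delta+\varepsilon).
\end{aligned}\tag{5}$$
Since $\varepsilon^4/\delta\le16\varepsilon$, we obtain $(\lambda-\mathcal L^{\Psi+\nabla_aV})\tilde v=r+O(\varepsilon)$. The maximum principle gives $\|\rho\|\le C\varepsilon$.

**The Hölder bound.** By (4), $\|\nabla V\|\le C\varepsilon^{-2}$. Subtracting the equations of the two Q-functions therefore gives
$$\|\Delta\rho\|\le C\varepsilon^{-2}(1+\|\nabla\rho\|).$$
The identity $\rho=P_t\rho-\int_0^tP_\tau\Delta\rho\,d\tau$ and (3), optimized over $t$, give $\|\nabla\rho\|^2\le C\|\rho\|\|\Delta\rho\|$. Hence $\|\nabla\rho\|^2\le C\varepsilon^{-1}(1+\|\nabla\rho\|)$, so $\|\nabla\rho\|\le C/\varepsilon$. The $C^{1/3}$ seminorm of $\rho$ is at most $(2\|\rho\|)^{2/3}\|\nabla\rho\|^{1/3}\le C\varepsilon^{1/3}$. ∎

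### A.2 Proof of Theorem 4.1

Let $b=\Psi-\alpha\nabla_aq_0$, and fix a large integer $N$. Listing each action coordinate $N$ times, write
$$b=\frac1N\sum_{k=1}^{nN}b_{i(k)}\mathbf e_{i(k)} .$$
We replace these summands by ratchets one at a time. Let $V_k$ be the function of Lemma A.1 with coefficient $b_{i(k)}$, index $i(k)$, wavelength $\delta_k$ and height $\varepsilon_k=(16\delta_k/N)^{1/3}$, so that $\mu=1/N$. Put
$$\Psi_k=\alpha\nabla_aq_0+\sum_{l\le k}\nabla_aV_l+\frac1N\sum_{l>k}b_{i(l)}\mathbf e_{i(l)} .$$
Then $\Psi_0=\Psi$.

At step $k$, apply Lemma A.1 with the background score $\Psi_k-\nabla_aV_k$, which does not depend on $\delta_k$. Starting from $\delta_0=1$, choose $\delta_k\le\delta_{k-1}/2$ so small that $\varepsilon_k\le1$ and
$$\|Q^{\Psi_k}-Q^{\Psi_{k-1}}\|_{1/3}\le\frac{\kappa}{nN}.$$
Let $V=\sum_kV_k$ and $q=q_0+V/\alpha$. Then $\alpha\nabla_aq=\Psi_{nN}$, so $\|\mathcal Tq-Q^\Psi\|_{1/3}\le\kappa$.

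By (4) and the geometric decay of the wavelengths, $\|V\|\le CN^{-1/3}$. Likewise, for $h=|x-x'|$,
$$|V(x)-V(x')|\le CN^{-1/3}\Big(\sum_{\delta_k\le h}\delta_k^{1/3}+h\sum_{\delta_k>h}\delta_k^{-2/3}\Big)\le CN^{-1/3}h^{1/3}.$$
Here $C$ depends only on $b$. Taking $N$ large at the outset gives $\|q-q_0\|_{1/3}\le\kappa$. ∎

### A.3 Proof of Theorem 4.2

We construct a change of action coordinates that absorbs the error.

**Lemma A.2.** *There are $c_d,C_d>0$ with the following property. Let $V\in C_b^\infty$ satisfy $D(V)\le c_d$, let $i_0\le n$, and let $\chi\in C_b^\infty$ solve*
$$(1-\Delta-\nabla_aV\cdot\nabla_a)\chi=\partial_{a_{i_0}}V .$$
*Then $\|\chi\|+\|\nabla\chi\|\le C_dD(V)$.*

*Proof.* In this proof, $\lesssim$ hides constants that depend only on $d$, and $g_t$ means $P_tg$. Times lie in $(0,1]$. The indices $i,j$ range over action coordinates, and $l$ ranges over all coordinates.

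**Preliminaries.** Let $\theta(t)=\omega_V(\sqrt t)$ and
$$I=\int_0^1\frac{\theta(t)}t\,dt,\qquad\eta^3=\int_0^1\frac{\theta(t)^3}{t^{3/2}}\,dt .$$
Then $I+\eta^3=2D(V)$. If $\eta=0$, then $V$ is constant and $\chi=0$. We may therefore assume $0<\eta\le1$.

Subadditivity of $\omega_V$ gives $\theta(t)\le2\theta(t/4)$, so $\theta(1)\lesssim I$. It also gives $\omega_V(h)\le(1+h/\sqrt t)\theta(t)$. Since derivatives of $\Gamma_t$ integrate to zero, (3) yields
$$\|\nabla^kV_t\|\lesssim\theta(t)\,t^{-k/2}\qquad(1\le k\le3).\tag{6}$$

We replace $\theta$ by a regular envelope. Define
$$c(t)^3=\int_0^1\min\Big(\frac t\tau,\frac\tau t\Big)^{1/10}\frac{\theta(\tau)^3}{\tau^{3/2}}\,d\tau,\qquad W(t)=t^{1/6}c(t)+\eta\,t^{1/5}.$$
Then
$$\theta\lesssim W,\qquad\eta\,t^{1/5}\le W(t)\le2\eta\,t^{1/6},\qquad\int_0^1\frac{W(t)^3}{t^{3/2}}\,dt\lesssim\eta^3 .\tag{7}$$
The first bound follows by restricting the integral to $[t/4,t]$, the second from $c\le\eta$, and the third from Fubini's theorem.

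The function $t^{-2/15}W(t)$ is nondecreasing, and $t^{-1/5}W(t)$ is nonincreasing. Consequently, for $k,k'\in\{1,2\}$,
$$\int_0^t\frac{W(\tau)}\tau\,d\tau\lesssim W(t),\qquad W(1)^{k'}+\int_t^1\frac{W(\tau)^{k'}}{\tau^{1+k/2}}\,d\tau\lesssim\frac{W(t)^{k'}}{t^{k/2}}.\tag{8}$$

Let $R=(1-\Delta)^{-1}=\int_0^\infty e^{-\tau}P_\tau\,d\tau$. It commutes with derivatives and does not increase supremum norms. For $0\le t\le1$,
$$(Rg)_t=\int_t^1e^{t-\tau}g_\tau\,d\tau+e^{t-1}Rg_1 .\tag{9}$$
Put $w=RV$ and $Z(t)=\|\nabla^2w_t\|+\|\nabla^3w_t\|$. By (6)–(9),
$$Z(t)\lesssim\theta(1)+\int_t^1\frac{\theta(\tau)}{\tau^{3/2}}\,d\tau\lesssim\frac{W(t)}{\sqrt t}.\tag{10}$$

Finally, set $p=\mathbf e_{i_0}+\nabla_a\chi$ and $f=\nabla_aV\cdot p$, so that $\chi=Rf$. Define the commutator
$$E(t)=f_t-\nabla_aV_t\cdot p_t$$
and the numbers
$$A=1+\|\nabla\chi\|,\qquad M=\sup_{0<t\le1}\frac{\sqrt t\,\|E(t)\|}{W(t)^2},\qquad H=A+\eta M .$$
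The number $M$ is finite, because $E$ is bounded and $W(t)^2/\sqrt t\ge\eta^2$.

**Step 1: Basic bounds.** By (6) and (7), $\|f_t\|\lesssim HW(t)/\sqrt t$. Writing $f_t=P_{t/2}f_{t/2}$ gives
$$\|\nabla^kf_t\|\lesssim HW(t)\,t^{-(k+1)/2}\qquad(0\le k\le3).$$
Inserting this into (9) and using (8), we obtain
$$A-1\lesssim\eta H,\qquad\|\nabla^kp_t\|\lesssim HW(t)\,t^{-k/2}\quad(k=1,2).\tag{11}$$
It follows that $\|p_t-p\|\le\int_0^t\|\Delta p_\tau\|\,d\tau\lesssim HW(t)$. Hence, for $t\le\tau$,
$$|p_{\tau/2}(x')-p_t(x)|\lesssim HW(\tau)\big(1+|x-x'|/\sqrt\tau\big).\tag{12}$$

**Step 2: Freezing the coefficient.** For $t\le\tau$, write
$$\nabla^2f_\tau(x)=\int\nabla^2\Gamma_{\tau/2}(x-x')\,\big[\nabla_aV_{\tau/2}\cdot p_{\tau/2}+E(\tau/2)\big](x')\,dx' .$$
Replace $p_{\tau/2}(x')$ by $p_t(x)$. By (3), (6), (12) and the definition of $M$,
$$\Big\|\nabla^2f_\tau-\sum_ip^i_t\,\nabla^2\partial_iV_\tau\Big\|\lesssim(H+M)\frac{W(\tau)^2}{\tau^{3/2}} .$$
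Now apply (9) to $f$ and to $V$. The last terms of (9) contribute at most a constant times $\|\nabla^2f_1\|+A\|\nabla^3V_1\|\lesssim H\eta$. By (8),
$$\Big\|\nabla^2\chi_t-\sum_ip^i_t\,\nabla^2\partial_iw_t\Big\|\lesssim(H+M)\frac{W(t)^2}{\sqrt t}+H\eta .\tag{13}$$

**Step 3: The quadratic term is a divergence.** Differentiating $P_{t-\tau}(\nabla_aV_\tau\cdot p_\tau)$ in $\tau$ shows that
$$E(t)=2\int_0^tP_{t-\tau}Y(\tau)\,d\tau,\qquad Y(\tau)=\sum_{j,l}\partial_j\partial_lV_\tau\;\partial_j\partial_l\chi_\tau .$$
Every smooth function $g$ satisfies
$$(g-\Delta g)\,\partial_ig=\nabla\cdot\Big[\tfrac12\big(g^2+|\nabla g|^2\big)\mathbf e_i-\partial_ig\,\nabla g\Big].$$
Apply this to $g=\partial_j\partial_lw_\tau$, for which $g-\Delta g=\partial_j\partial_lV_\tau$, and sum over $j$ and $l$. We obtain vector fields $S^i(\tau)$ with
$$\sum_{j,l}\partial_j\partial_lV_\tau\;\partial_i\partial_j\partial_lw_\tau=\nabla\cdot S^i(\tau),\qquad\|S^i(\tau)\|\lesssim Z(\tau)^2 .$$
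This identity is where the partial-gradient structure of the drift is used.

Substitute (13) into $Y$, and write $p^i_\tau\,\nabla\cdot S^i=\nabla\cdot(p^i_\tau S^i)-\nabla p^i_\tau\cdot S^i$. By (6), (10) and (11),
$$\Big\|Y(\tau)-\nabla\cdot\sum_ip^i_\tau S^i(\tau)\Big\|\lesssim(H+M)\frac{W(\tau)^3}{\tau^{3/2}}+H\eta\,\frac{\theta(\tau)}\tau .$$
Moving the divergence onto the heat kernel and using (7), we conclude that
$$\|E(t)\|\lesssim A\int_0^t\frac{Z(\tau)^2}{\sqrt{t-\tau}}\,d\tau+(H+M)\eta^3+H\eta\int_0^t\frac{\theta(\tau)}\tau\,d\tau .\tag{14}$$

**Step 4: Closing the estimate.** For $\tau\le t$, we have $Z(\tau)^2\lesssim W(t)^2(\tau/t)^{4/15}/\tau$. The first term of (14) is therefore $\lesssim AW(t)^2/\sqrt t$.

Since $(H+M)\eta\le2H$ and $\int_0^t\theta(\tau)\tau^{-1}d\tau\lesssim\eta$, the other two terms are $\lesssim H\eta^2\le HW(t)^2/\sqrt t$. Hence
$$M\lesssim H=A+\eta M .$$
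If $c_d$ is small, then $\eta$ is small and $M\lesssim A$. Then (11) gives $A-1\lesssim\eta A$. After decreasing $c_d$ again, we obtain $A,M,H\lesssim1$.

**Step 5: The final bound.** We have $\|\nabla f_t\|\lesssim t^{-1/2}\|f_{t/2}\|$, and $\|f_t\|$ is nonincreasing in $t$. Thus (9) at $t=0$, followed by (6), gives
$$\|\chi\|+\|\nabla\chi\|\lesssim\int_0^1\frac{\|f_t\|}{\sqrt t}\,dt\lesssim I+\int_0^1\frac{\|E(t)\|}{\sqrt t}\,dt .$$
Insert (14) and use $\int_\tau^1(t(t-\tau))^{-1/2}dt\le\log(4/\tau)$. The result is
$$\|\chi\|+\|\nabla\chi\|\lesssim I+\eta^3+\int_0^1Z(\tau)^2\log(4/\tau)\,d\tau .$$
By (7) and (10), $Z(\tau)\log(4/\tau)\lesssim\tau^{-1/2}$. By the first inequality of (10) and Fubini's theorem,
$$\int_0^1\frac{Z(\tau)}{\sqrt\tau}\,d\tau\lesssim\theta(1)+I\lesssim I .$$
Therefore $\|\chi\|+\|\nabla\chi\|\lesssim I+\eta^3=2D(V)$. ∎

*Proof of Theorem 4.2.* **Changing coordinates.** Suppose that $D(V)$ is small. Let $\chi=(\chi^1,\dots,\chi^n)$ collect the solutions from Lemma A.2, and put
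$$\Phi(s,a)=(s,\,a+\chi(s,a)),\qquad\mathcal G=\Delta+\nabla_aV\cdot\nabla_a .$$
The equations for $\chi$ say that $\mathcal G\Phi=(0,\chi)$. For $v\in C_b^\infty$ and $\tilde v=v\circ\Phi$, the chain rule gives
$$\mathcal G\tilde v=(\nabla_av\circ\Phi)\cdot\chi+\sum_{k,l=1}^d(\partial_k\partial_lv\circ\Phi)\,\nabla\Phi^k\cdot\nabla\Phi^l .$$
By Lemma A.2, $\Phi$ differs from the identity by $O(D(V))$ in $C^1$. Hence
$$\|\tilde v-v\|+\|\nabla\tilde v-\nabla v\|+\|\mathcal G\tilde v-\Delta v\|\le C_vD(V),\tag{15}$$
where $C_v$ depends only on $d$ and on bounds for the first three derivatives of $v$.

In both parts we may assume that the relevant value of $D$ is small, because the left sides are at most $1/\lambda$. Note also that $D(\alpha g)\le\max(\alpha,\alpha^3)D(g)$.

**Part (a).** Take $V=\alpha(q-q_0)$ and $v=\mathcal Tq_0$. Then
$$\mathcal L^{\alpha\nabla_aq}=\mathcal G+F\cdot\nabla_s+\alpha\nabla_aq_0\cdot\nabla_a .$$
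By (15), $(\lambda-\mathcal L^{\alpha\nabla_aq})\tilde v=r+O(D(V))$. The maximum principle gives $\|\mathcal Tq-\tilde v\|\le CD(V)$, and (15) completes the proof.

**Part (b).** Take $u=\mathcal Tq$ and $V=\alpha(q-u)$. Let $v\in C_b^\infty$ be any solution of (2); its existence is proved independently in Appendix A.5. The equation of $u$ is
$$\lambda u-\mathcal Gu-F\cdot\nabla_su-\alpha|\nabla_au|^2=r .$$
By (15), $\tilde v$ satisfies the same equation up to $O(D(V))$. Subtracting gives
$$\big(\lambda-\mathcal G-F\cdot\nabla_s-\alpha\nabla_a(u+\tilde v)\cdot\nabla_a\big)(u-\tilde v)=O(D(V)).$$
The maximum principle does not depend on the drift. Together with (15), it gives $\|u-v\|\le CD(V)$.

**Hölder norms.** For $\beta>1/3$,
$$D(g)\le\frac{\|g\|_\beta}{\beta}+\frac{\|g\|_\beta^3}{3\beta-1}.$$
This proves the last assertion when $\|g\|_\beta\le1$. Otherwise the bound $1/\lambda$ suffices. ∎

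### A.4 Proofs of Theorem 4.3 and Corollary 4.4

**Upper bounds.** Suppose that $\|g\|\le\varepsilon\le1/2$ and $\|\nabla g\|\le L$. Then $\omega_g(h)\le\min(2\varepsilon,Lh)$. Splitting the first integral in $D$ at $h=\varepsilon^2$ and the second at $h=\varepsilon/L$ gives
$$D(g)\le4\varepsilon\log(1/\varepsilon)+10\,\varepsilon^2L .\tag{16}$$
Theorem 4.2(a) and the bound $1/\lambda$ now give both upper bounds of Theorem 4.3.

For Corollary 4.4, write
$$P_\varepsilon q-q_0=P_\varepsilon(q-q_0)+(P_\varepsilon q_0-q_0).$$
This function is $O(\varepsilon)$, and its gradient is $O(\sqrt\varepsilon)$. For small $\varepsilon$, apply (16) and Theorem 4.2(a). For the remaining $\varepsilon$, enlarge $C$.

**Lower bound.** Let $\Psi_0=\alpha\nabla_aq_0$ and $u_0=Q^{\Psi_0}$. Choose $i$ such that $b=-\partial_{a_i}u_0$ is not identically zero, and let $w$ solve $(\lambda-\mathcal L^{\Psi_0})w=b^2$. Then
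$$w(x)=\mathbb E_x\int_0^\infty e^{-\lambda t}b(x_t)^2\,dt>0$$
for every $x$, because the law of $x_t$ is equivalent to Lebesgue measure by Girsanov's theorem.

With $\Psi_\mu=\Psi_0+\mu b\mathbf e_i$, direct substitution gives
$$(\lambda-\mathcal L^{\Psi_\mu})(u_0-Q^{\Psi_\mu}-\mu w)=\mu^2b\,\partial_{a_i}w .$$
Thus $u_0-Q^{\Psi_\mu}=\mu w+O(\mu^2)$ uniformly. There are therefore $c_0>0$ and $\mu_0\in(0,1]$ such that $J(\Psi_0)-J(\Psi_\mu)\ge c_0\mu$ for $0<\mu\le\mu_0$.

Apply Lemma A.1 with background $\Psi_0$, height $\varepsilon'=c_1\varepsilon$, and
$$\mu=c_2\min\{1,\varepsilon^2L\},\qquad\delta=\frac{\varepsilon'^3}{16\mu}.$$
Set $q=q_0+V/\alpha$. By (4),
$$\|q-q_0\|\le\frac{C_0c_1}{\alpha}\,\varepsilon,\qquad\|\nabla(q-q_0)\|\le\frac{16C_0c_2}{\alpha c_1^2}\,L .$$
Choose $c_1\le1$ and then $c_2\le\mu_0$ so that both prefactors are at most one. The assumption on $L$ gives $\mu\ge c_2\varepsilon\log(1/\varepsilon)$. For small $\varepsilon$, it follows that $\delta\le1$ and
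$$J(\Psi_0)-J(\alpha\nabla_aq)\ge c_0\mu-C\varepsilon\ge c_0\mu/2 .$$
This is the claimed lower bound. ∎

### A.5 Proof of Proposition 3.1

Consider the set of $\alpha\ge0$ for which (2) has a solution in $C_b^\infty$. It contains $0$. It is open in $[0,\infty)$ by the implicit function theorem in $C^{2,1/2}$ and Schauder regularity, because the linearization $\lambda-\mathcal L'$, with $\mathcal L'=\mathcal L^{2\alpha\nabla_au}$, is invertible.

To show that it is closed, we bound the gradient of any solution $u$. Since $u$ is a Q-function, $0\le u\le1/\lambda$. Differentiating (2) gives
$$\mathcal L'\partial_ku=\lambda\partial_ku-\partial_kF\cdot\nabla_su-\partial_kr .$$
Hence $\mathcal L'|\nabla u|^2\ge-C_1(1+|\nabla u|^2)$ for a constant $C_1\ge1$. Also,
$$\mathcal L'u^2=2|\nabla u|^2+2u\big(\lambda u-r+\alpha|\nabla_au|^2\big)\ge2|\nabla u|^2-2/\lambda .$$
The function $y=|\nabla u|^2+C_1u^2$ therefore satisfies $(1-\mathcal L')y\le C_2$, with $C_2$ independent of $u$ and $\alpha$. By the maximum principle, $y\le C_2$.

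Equation (2) now bounds $\Delta u$, and hence the $C^{1,1/2}$ norm of $u$. Schauder theory then bounds every derivative, locally uniformly in $\alpha$. Closedness follows from the Arzelà–Ascoli theorem. So a solution exists for every $\alpha$.

For uniqueness, apply the proof of Theorem 4.2(b) with $q$ equal to a second solution, so that $V=0$. Finally,
$$(\lambda-\mathcal L^\Psi)(Q^\Psi-Q_*)=\Psi\cdot\nabla_aQ_*-\alpha|\nabla_aQ_*|^2\le\frac{\|\Psi\|^2}{4\alpha},$$
and the maximum principle gives the stated inequality. ∎

### A.6 Proof of Proposition 4.5

The generator now contains $\Delta_a$ in place of $\Delta$. We modify Lemma A.1. Fix a background score $\Psi$, a function $b$, an index $i$ and a number $\mu\in(0,1]$. Put $\delta=\varepsilon^2/\mu$ and $\tilde b=2b(1+F_1^2)/F_1$, and let
$$\phi=\cos y\cos z+\tilde b(x)\sin y\sin z,\qquad V(x)=\varepsilon\,\phi(x,s_1/\delta^2,a_i/\delta).$$
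The cell operator is now $\Delta'=F_1(x)\partial_y+\partial_z^2$. It is invertible on trigonometric polynomials of mean zero, uniformly in $x$, because $\inf F_1>0$.

The function $\xi_1=(\phi_z+F_1\phi_{yz})/(1+F_1^2)$ solves $\Delta'\xi_1+\phi_z=0$, and
$$\partial_z\xi_1=-\frac{\phi+F_1\phi_y}{1+F_1^2}.$$
The means of $\phi\phi_z$ and $\phi_y\phi_z$ are $0$ and $-\tilde b/2$. Hence $\phi_z\partial_z\xi_1$ has mean $b$, and we can solve $\Delta'\xi_2+\phi_z\partial_z\xi_1=b$.

Without state noise the Q-function need not be smooth, so we use a finite horizon $T$. Under the score $\Psi+\mu b\mathbf e_i$, let
$$v(t,x)=\mathbb E_x\int_0^{T-t}e^{-\lambda\tau}r(s_\tau)\,d\tau .$$
By smooth dependence of the SDE on its initial condition, $v$ has bounded derivatives on $[0,T]\times\mathbb R^d$. It solves $(\lambda-\partial_t-\mathcal L^{\Psi+\mu b\mathbf e_i})v=r$, with $v(T,\cdot)=0$.

Put $G=(\varepsilon\xi_1+\varepsilon^2\xi_2)\partial_{a_i}v$ and $\tilde v=v+\delta G$, evaluated at $(y,z)=(s_1/\delta^2,a_i/\delta)$. The first line of (5) holds with the new $\Delta'$, because $F\cdot\nabla_s$ contributes the term $\delta^{-1}F_1G_y$. The remainder in the second line is now $O(\varepsilon^3/\delta+\varepsilon)=O(\varepsilon)$. Itô's formula on $[0,T]$ therefore gives
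$$\|Q^{\Psi+\nabla_aV}-Q^{\Psi+\mu b\mathbf e_i}\|\le C_T\varepsilon+e^{-\lambda T}/\lambda .$$
Since $T$ is arbitrary, the left side tends to zero with $\varepsilon$.

Now repeat Appendix A.2 with $\mu=1/N$, comparing Q-functions in the supremum norm. With $\ell_k=\delta_k^2$, we have
$$\|V_k\|\le CN^{-1/2}\ell_k^{1/4},\qquad\|\nabla V_k\|\le CN^{-1/2}\ell_k^{-3/4}.$$
The same geometric sums give $\|\sum_kV_k\|_{1/4}\le CN^{-1/2}$. Taking $N$ large completes the proof. ∎
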